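\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\m}{\mathsf m}
\newcommand{\Wc}{\overline W_2}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\poly}{\mathrm{poly}}

\title{A Chain Rule Computes Wasserstein Distances\\ to Relative Error for All Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
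The accuracy of approximate inference is often stated in the $2$-Wasserstein distance, which cannot be measured from samples in high dimension. We show that between two log-concave measures it can be measured in polynomial time, to any fixed \emph{relative} error. No smoothness, strong convexity or bound on the condition number is assumed. For measures on $\R^d$ with second moments at most $R^2$, our algorithm has error $\epsilon W_2+\delta$ and makes $(2dR/\delta)^{O_\epsilon(1)}$ calls to a log-concave sampler. The main step is a dimension-free chain rule. Given a Gaussian observation at a typical noise level, the squared distance nearly equals the squared distance between the laws of the observation plus the mean squared distance between the centered posteriors. Applied recursively, this reduces any log-concave pair to well-conditioned pairs. We treat those with nested Langevin diffusions and a dimension-free bound on the nonlinear part of the Monge--Amp\`ere equation.
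\end{abstract}

\section{Introduction}

The $2$-Wasserstein distance $W_2$ is a standard measure of the error made when one distribution stands in for another. Li, Wu, Mackey and Erdogdu~\cite{li} proved $W_2$ guarantees for stochastic Runge-Kutta samplers, and met an obstacle when they tested them: the distance itself could not be computed, even for strongly log-concave targets. Empirical measures are at distance about $n^{-1/d}$ from the truth~\cite{weed}. They therefore used a heuristic correction of the plug-in estimator, together with the mean squared error of a synchronous coupling, which is only an upper bound.

For log-concave measures, sampling, volumes and normalizing constants are all computable in polynomial time~\cite{dfk,lv}. It is natural to ask whether $W_2$ belongs on this list. The useful guarantee is a relative one. A typical target has width of order $\sqrt d$, while a good approximation lies at distance of order one or less. An error of $\epsilon\sqrt d$ says nothing about such a pair.

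In this paper, we answer the question positively for every fixed relative error. We know of no earlier published polynomial-time algorithm with this guarantee. The difficulty is that a log-concave measure can have structure at many length scales, any of which may carry most of the distance. Relative entropy separates scales by its chain rule. The Wasserstein distance has no such rule in general, but we prove that log-concavity restores one at most scales.

The results are the following.
\begin{itemize}
\item We prove an approximate chain rule for $W_2^2$ between arbitrary log-concave measures. Its relative error does not depend on the measures or the dimension (Theorem~\ref{theo:chain}).
\item For pairs with bounded condition number, we estimate the distance to relative error by nesting Langevin diffusions to a depth independent of $d$ (Theorem~\ref{theo:leaf}).
\item We combine the two into a polynomial-time approximation scheme for all log-concave pairs, including uniform measures on convex bodies (Theorem~\ref{theo:main}). From independent samples alone, the same task needs exponentially many of them (Proposition~\ref{prop:lower}).
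\end{itemize}

\subsection{Additional Related Work}

\paragraph{Estimating the Distance.}
Estimation from samples suffers from the curse of dimensionality in the minimax sense~\cite{nwr}. Smoothness of order growing with $d$ improves the rate, with constants that may be exponential in $d$~\cite{vacher}. Papp and Sherlock~\cite{papp} studied centered plug-in estimators as one-sided bounds. Biswas and Mackey~\cite{biswas} computed upper bounds from coupled Markov chains, and means and covariances give a lower bound~\cite{gelbrich}. These bounds need not be close to the distance. Table~\ref{tab} gives a summary.

\paragraph{Sources of the Method.}
Conditioning on Gaussian observations of increasing precision is Eldan's stochastic localization~\cite{eldan}, which was used to bound $W_2$ from above in~\cite{emz}. Choosing a random noise level so that a monotone quantity is nearly stationary is the idea of the pinning lemma; see~\cite{taming}. Randomly placed cuts are also familiar from approximation schemes such as Arora's~\cite{arora}. Computing a transport map by minimizing relative entropy goes back to~\cite{marzouk}. Jiang, Chewi and Pooladian~\cite{jiang} combined this objective with Caffarelli's bounds for product measures. Nested Monte Carlo is an established method for high-dimensional semilinear equations~\cite{mlp}. Our estimate on the Brenier map uses the differentiated Monge--Amp\`ere equation in the manner of~\cite{caff,kol}.

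\begin{table}[t]
\centering
\caption{Methods for measuring $W_2$ in dimension $d$.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Method}&\textbf{Guarantee}&\textbf{Cost in $d$}&\textbf{Access}\\
\midrule
Plug-in~\cite{weed,nwr}&additive error&exponential&samples\\
Moments~\cite{gelbrich}&lower bound&polynomial&samples\\
Coupled chains~\cite{biswas}&upper bound&that of the chains&Markov kernels\\
\textbf{This work}&relative error&polynomial&log-concave sampler\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Z\|=(\E|Z|^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between lines. The symbols $\xi,\xi',\xi_1,\dots$ denote standard Gaussian vectors, independent of each other and of all variables introduced before them. Log-concave measures are assumed to have densities. Costs count oracle calls, real arithmetic, uniform and Gaussian draws, and symmetric eigendecompositions.

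\paragraph{Centered Wasserstein Distance.}
Let $\m(\lambda)$ be the mean of $\lambda$ and $\lambda+a$ its translate by $a$. We use the pseudometric
\[
\Wc(\lambda,\rho)^2=\min_a W_2(\lambda+a,\rho)^2=W_2(\lambda,\rho)^2-|\m(\lambda)-\m(\rho)|^2 .
\]

\section{Gaussian Observations of Log-Concave Measures}

Let $X\sim\lambda$ and $Y=X+\sqrt t\,\xi$. The law of $Y$ and the posterior of $X$ given $Y=y$ are
\[
\lambda^t=\lambda*\mathcal N(0,tI),\qquad \lambda_{t,y}(dx)\propto e^{-|x-y|^2/(2t)}\lambda(dx).
\]
Both operations preserve log-concavity. The first removes structure finer than $\sqrt t$, and the second removes structure coarser than $\sqrt t$. Tweedie's formula links them:
\begin{equation}\label{tweedie}
-\nabla\log\lambda^t(y)=\big(y-\m(\lambda_{t,y})\big)/t .
\end{equation}
They also commute up to an affine map. For $r<t$ and $\theta=1-r/t$, the Brownian bridge formula gives
\begin{equation}\label{bridge}
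(\lambda^r)_{t-r,y}=\Law\big(\theta Z+(1-\theta)y\big),\qquad Z\sim(\lambda_{t,y})^{r/\theta}.
\end{equation}

We say that $\lambda\propto e^{-U}$ has \emph{curvature in $[\alpha,\beta]$} if $\alpha I\preceq\nabla^2U\preceq\beta I$. In that case
\begin{equation}\label{curv}
\lambda_{t,y}\text{ has curvature in }\big[\alpha+\tfrac1t,\ \beta+\tfrac1t\big],\qquad
\lambda^t\text{ has curvature in }\big[\tfrac1{t+1/\alpha},\ \tfrac1{t+1/\beta}\big].
\end{equation}
The second statement follows by differentiating \eqref{tweedie} and applying the Brascamp--Lieb and Cram\'er--Rao inequalities. It also holds, with $\beta=\infty$, for nonsmooth $\alpha$-strongly convex $U$.

\begin{defi}[Restricted Gaussian Oracle~\cite{lst}]
An oracle for $\lambda$ takes $t\in(0,\infty]$ and $y\in\R^d$ and returns an independent sample from $\lambda_{t,y}$, where $\lambda_{\infty,y}=\lambda$.
\end{defi}

Each call is a log-concave sampling problem; Section~\ref{sec:ex} gives implementations. One call for $\lambda$ simulates one call for a translate, a dilate or a posterior of $\lambda$. By \eqref{bridge}, it also simulates one call for $\lambda^r$.

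\section{A Chain Rule for the Wasserstein Distance}

Relative entropy satisfies
$\KL(\mu\|\nu)=\KL(\mu^t\|\nu^t)+\E_{Y\sim\mu^t}\KL(\mu_{t,Y}\|\nu_{t,Y})$. The following are our analogues of its two terms.

\begin{defi}[Coarse and Fine Parts]
For $t>0$, set
\[
\cW(t)=W_2(\mu^t,\nu^t)^2,\qquad \cR(t)=\E_{Y\sim\mu^t}\,\Wc(\mu_{t,Y},\nu_{t,Y})^2 ,
\]
and set $\cW(0)=W_2(\mu,\nu)^2$.
\end{defi}

The two posteriors in $\cR(t)$ are taken at the same observation. The fine part can therefore be estimated without knowing an optimal coupling of $\mu^t$ and $\nu^t$.

\begin{theo}[Chain rule]\label{theo:chain}
Let $\mu,\nu$ be log-concave probability measures on $\R^d$, and let $\log t$ be uniform on any interval of length $\ell\ge1$. Then
\[
\E_t\,\big|W_2(\mu,\nu)^2-\cW(t)-\cR(t)\big|\le C\,\ell^{-1/5}\,W_2(\mu,\nu)^2 .
\]
\end{theo}

The proof is in Appendix~\ref{app:chain}. It observes through Gaussian noise both a point $X$ and its optimal displacement $v$. The conditional mean of $v$ is a martingale in the precision, so it barely moves across most bands of scales. In such a band $v$ has a part that is already known, which only translates the posterior, and a part that is still invisible, which only acts at much finer scales. The examples below show that neither the random noise level nor log-concavity can be dropped.

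\begin{exam}
Let $\mu=\mathcal N(0,1)$, $\nu=\mathcal N(0,(1+\eta)^2)$ and $p=t/(1+t)$. As $\eta\to0$, we have $\cW(t)/\eta^2\to1-p$ and $\cR(t)/\eta^2\to p^3$. The relative defect $p-p^3$ is of order one near $t=1$, and its integral against $dt/t$ is $3/2$. By scaling, no fixed $t$ works for all pairs, and the rate in Theorem~\ref{theo:chain} cannot be better than $1/\ell$.
\end{exam}

\begin{exam}
Let $\mu$ and $\nu$ be Bernoulli with means $\frac12$ and $\frac12+\eta$, so that $\cW(0)=\eta$. For fixed $t$ and $\eta\to0$, we have $\cW(t)=O(\eta^2)$ and $\cR(t)/\eta\to4\,\E\operatorname{Var}(\mu_{t,Y})$. This limit vanishes as $t\to0$. The two parts can thus miss almost all of the distance on arbitrarily long intervals of $\log t$.
\end{exam}

\section{Estimation with Relative Error}

By \eqref{curv}, both terms of the chain rule involve pairs that are better conditioned than the original one. We first treat bounded condition numbers and then recurse.

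\subsection{Well-Conditioned Pairs with the Langevin Diffusion}

Let $\mu\propto e^{-U}$ and $\nu\propto e^{-V}$. Let $-\cA=\Delta-\nabla U\cdot\nabla$ be the generator of
\begin{equation}\label{langevin}
dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s .
\end{equation}
Write the Brenier map from $\mu$ to $\nu$ as $T(x)=x+\nabla u^*(x)$. The function $g^*=\cA u^*$ minimizes a well-conditioned convex functional on $L^2(\mu)$, and a gradient step on this functional can be evaluated at a point by running \eqref{langevin}. Each step multiplies the cost by a polynomial, so we can afford only a bounded number of steps. This is enough because the explicit starting point $U-V$ is, up to an additive constant, already within $O(W_2)$ of $g^*$.

\begin{theo}[Bounded condition number]\label{theo:leaf}
Let $\mu,\nu$ have curvature in $[1,K]$, where $K\ge2$, and let $\epsilon,\delta\in(0,1]$. Given oracles for both, an algorithm of cost $(dK/\delta)^{CK^2\log(K/\epsilon)}$ returns $\hat w\in[0,2d]$ with
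\[
\E\,\big|\hat w-\Wc(\mu,\nu)^2\big|\le\epsilon\,\Wc(\mu,\nu)^2+\delta .
\]
\end{theo}

Appendix~\ref{app:leaf} contains the algorithm and the proof. The quality of the starting point comes from the dimension-free inequality
\[
\E_\mu\big|\nabla T+(\nabla T)^{-1}-2I\big|^2\le\tfrac32K^{3/2}\,W_2(\mu,\nu)^2,
\]
which needs no bound on third derivatives of the potentials.

\subsection{Arbitrary Log-Concave Pairs}

The procedure $\mathrm{Split}(\lambda,\lambda')$ estimates $\Wc(\lambda,\lambda')^2$ for a pair with curvature in a known interval $[\alpha,\beta]$. Put $\kappa=\beta/\alpha$ and fix a threshold $K$.
\begin{enumerate}
\item If $\kappa\le K$, rescale and return the estimate of Theorem~\ref{theo:leaf}.
\item Otherwise, translate $\lambda'$ by a sample estimate of $\m(\lambda)-\m(\lambda')$.
\item Draw $t\in[\kappa^{1/3}/\beta,\ \kappa^{2/3}/\beta]$ with $\log t$ uniform, and draw $Y\sim\lambda^t$.
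\item Return $\mathrm{Split}(\lambda^t,\lambda'^{\,t})+\mathrm{Split}(\lambda_{t,Y},\lambda'_{t,Y})$.
\end{enumerate}
Both new pairs have condition number at most $1+\kappa^{2/3}$. The relative errors along the recursion form a geometric series dominated by the last level. Hence $K$ need only depend on $\epsilon$.

\begin{theo}[All log-concave pairs]\label{theo:main}
Let $\mu,\nu$ be log-concave probability measures on $\R^d$ with second moments at most $R^2$. Let $\epsilon\in(0,1]$ and $\delta\in(0,R]$. Given oracles for both, an algorithm of cost
\[
(2dR/\delta)^{\exp(C\epsilon^{-5})}
\]
returns $\widehat W$ such that, with probability at least $3/4$,
\[
\big|\widehat W-W_2(\mu,\nu)\big|\le\epsilon\,W_2(\mu,\nu)+\delta .
\]
\end{theo}

The proof is in Appendix~\ref{app:main}. For fixed $\epsilon$, the theorem gives a purely multiplicative approximation in polynomial time whenever $W_2(\mu,\nu)\ge R/d^{O(1)}$. Taking the median of independent runs reduces the failure probability.

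\section{Examples and a Lower Bound}\label{sec:ex}

If the algorithm makes $N$ oracle calls, it suffices to answer each one within total variation $1/(100N)$. With high probability the arguments $t$, $1/t$ and $|y|$ are polynomially bounded (Appendix~\ref{app:main}). Standard samplers therefore give the following instances, with success probability at least $2/3$.

\paragraph{Convex Potentials.}
If the potential is convex with $\beta$-Lipschitz gradient, then $\mu_{t,y}$ has condition number at most $1+\beta t$. Langevin Monte Carlo samples it from gradient queries in polynomial time~\cite{dalalyan}. The total cost is then polynomial in $d$, $R/\delta$ and $\beta R^2$, with an exponent that depends only on $\epsilon$. This covers the logistic regression posterior and the strongly log-concave Gaussian mixture of~\cite{li}. One can measure their distance to a Laplace approximation, to a Gaussian variational approximation, or to the posterior of a modified data set.

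\paragraph{Convex Bodies.}
Let $\mu,\nu$ be uniform on convex bodies given by membership oracles. Suppose each contains a known unit ball and lies in the ball of radius $R$ about the origin. The algorithm of Lov\'asz and Vempala~\cite{lv} implements the oracle, so the cost is polynomial in $d$, $R$ and $1/\delta$ for fixed $\epsilon$.

\paragraph{Independent Samples.}
No correction of the plug-in estimator can have the guarantee of Theorem~\ref{theo:main}. The following standard birthday argument is proved in Appendix~\ref{app:lower}.

\begin{prop}\label{prop:lower}
Let $\gamma=\mathcal N(0,I_d)$. There is a family of measures $\nu$ with curvature in $[\frac12,2]$ and $W_2(\gamma,\nu)\ge d^{-9/2}/C$ such that no test using at most $2^{d/2}/4$ independent samples distinguishes $\gamma$ from every member with probability $2/3$.
\end{prop}

\section{Discussion}

Log-concavity makes the squared Wasserstein distance nearly additive across scales. As a result, the distance can be approximated to any fixed relative error in polynomial time.

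The result concerns complexity, and the algorithm is not practical, because its exponent grows very fast as $\epsilon\to0$. We do not know whether a cost polynomial in $1/\epsilon$ is possible. The best rate in Theorem~\ref{theo:chain} is also open.

The algorithm returns the distance but not a nearly optimal coupling. It also needs both measures to be log-concave. The law of a discretized diffusion need not be, so Theorem~\ref{theo:main} does not in general measure the bias of the chains in~\cite{li}.

\begin{thebibliography}{99}\small
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 1998.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
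\bibitem{biswas} N. Biswas and L. Mackey. Bounding Wasserstein distance with couplings. arXiv:2112.03152.
\bibitem{caff} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.
\bibitem{cp} S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.
\bibitem{cordero} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 2002.
\bibitem{dalalyan} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 2017.
\bibitem{dfk} M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM}, 1991.
\bibitem{mlp} W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.}, 2021.
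\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.
\bibitem{taming} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem{emz} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 2020.
\bibitem{marzouk} T. El Moselhy and Y. Marzouk. Bayesian inference with optimal maps. \emph{J. Comput. Phys.}, 2012.
\bibitem{gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 1990.
\bibitem{jiang} Y. Jiang, S. Chewi and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. \emph{COLT}, 2024.
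\bibitem{kol} A. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. arXiv:1007.1103.
\bibitem{lst} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{li} X. Li, D. Wu, L. Mackey and M. A. Erdogdu. Stochastic Runge-Kutta accelerates Langevin Monte Carlo and beyond. \emph{NeurIPS}, 2019.
\bibitem{lv} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{FOCS}, 2006.
\bibitem{nwr} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.
\bibitem{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem{papp} T. Papp and C. Sherlock. Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.
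\bibitem{vacher} A. Vacher, B. Muzellec, A. Rudi, F. Bach and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. \emph{COLT}, 2021.
\bibitem{verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 2010.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{theo:chain}}\label{app:chain}

\subsection{Posteriors of a Log-Concave Measure}

We drop the index $t$ from posteriors when it is clear. If $\lambda$ is log-concave, then $\lambda_{t,y}$ is $1/t$-strongly log-concave. Talagrand's inequality~\cite{ov} gives, for every $\rho$,
\begin{equation}\label{tal}
W_2(\rho,\lambda_{t,y})^2\le2t\,\KL(\rho\|\lambda_{t,y}).
\end{equation}
The contraction in \eqref{nonexp} below is known from the analysis of the proximal sampler~\cite{lst}.

\begin{lemm}\label{lem:post}
Let $\lambda$ be log-concave, $U=-\log\lambda^t$ and $e=y'-y$. For every $\rho$ with finite second moment,
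\begin{gather}
\KL(\rho\|\lambda_y)=\KL(\rho\|\lambda_{y'})+\KL(\lambda_{y'}\|\lambda_y)+\langle e,\m(\rho)-\m(\lambda_{y'})\rangle/t,\label{three}\\
W_2(\lambda_y,\lambda_{y'})\le|e|,\qquad \KL(\lambda_y\|\lambda_{y'})\le|e|^2/t,\label{nonexp}\\
W_2(\lambda_y+e,\lambda_{y'})^2\le|e|^2-2t\,\KL(\lambda_{y'}\|\lambda_y)=2t\,D_U(y,y'),\label{shift}
\end{gather}
where $D_U(y,y')=U(y)-U(y')-\langle\nabla U(y'),y-y'\rangle$.
\end{lemm}

\begin{proof}
The function $\log(d\lambda_{y'}/d\lambda_y)$ is $\langle e,x\rangle/t$ plus a constant, which gives \eqref{three}. Put $b=\m(\lambda_{y'})-\m(\lambda_y)$. The choice $\rho=\lambda_y$ gives
\[
\KL(\lambda_y\|\lambda_{y'})+\KL(\lambda_{y'}\|\lambda_y)=\langle e,b\rangle/t .
\]
Using \eqref{tal} in both directions, $|b|^2\le W_2(\lambda_y,\lambda_{y'})^2\le\langle e,b\rangle$. Hence $|b|\le|e|$, and \eqref{nonexp} follows. Next,
\[
W_2(\lambda_y+e,\lambda_{y'})^2=W_2(\lambda_y,\lambda_{y'})^2-2\langle e,b\rangle+|e|^2 .
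\]
Bounding the first term by $2t\,\KL(\lambda_y\|\lambda_{y'})$ gives the inequality in \eqref{shift}. The equality holds because $\KL(\lambda_{y'}\|\lambda_y)=D_\Lambda(y,y')$ for the log-partition function $\Lambda(y)=|y|^2/(2t)-U(y)$.
\end{proof}

\begin{lemm}[Deconvolution]\label{lem:deconv}
If $\lambda$ is log-concave, $\rho$ has finite second moment and $r>0$, then
\[
\Wc(\rho,\lambda)\le\Wc(\rho^r,\lambda^r)+2\sqrt{r\,\KL(\rho\|\lambda)} .
\]
\end{lemm}

\begin{proof}
Let $(Z,Z')$ be an optimal coupling of $\rho^r$ and $\lambda^r$, and let $U=-\log\lambda^r$. Put $k_1=\KL(\rho^r\|\lambda^r)$ and $k_2=\E\,\KL(\rho_{r,Z}\|\lambda_{r,Z})$, so that $k_1+k_2=\KL(\rho\|\lambda)$. The measure $\lambda^r$ has finite Fisher information. Displacement convexity of entropy~\cite{cordero,ags} therefore gives
\[
\int\rho^r\log\rho^r\ge\int\lambda^r\log\lambda^r-\E\langle\nabla U(Z'),Z-Z'\rangle,
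\]
which rearranges to $\E D_U(Z,Z')\le k_1$.

Given $(Z,Z')$, draw $(X,X')$ from an optimal coupling of $\rho_{r,Z}$ and $\lambda_{r,Z'}$. Then $X\sim\rho$ and $X'\sim\lambda$. Translations preserve optimality, so the triangle inequality, \eqref{tal} and \eqref{shift} give
\[
\|(X'-X)-(Z'-Z)\|=\|W_2(\rho_{r,Z}+Z'-Z,\lambda_{r,Z'})\|\le\sqrt{2rk_2}+\sqrt{2rk_1}\le2\sqrt{r(k_1+k_2)} .
\]
For $a=\E[Z'-Z]$ we have $\Wc(\rho,\lambda)\le\|X'-X-a\|$ and $\|Z'-Z-a\|=\Wc(\rho^r,\lambda^r)$. The claim follows.
\end{proof}

\subsection{Observing the Displacement}

Let $(X,X')$ be the optimal coupling of $\mu$ and $\nu$, and put $v=X'-X$. Define
\[
\cE(s)=\big\|\E[v\mid X+\sqrt s\,\xi,\ v+\sqrt s\,\xi']\big\|^2\in[0,\cW(0)].
\]
Independent Gaussian observations of one vector are equivalent to a single observation whose precision (inverse variance) is the sum of theirs. Adding noise decreases the norm of a conditional mean. Hence $\cE$ is nonincreasing. Moreover, if the total precisions for $X$ and for $v$ both lie in $[1/s_2,1/s_1]$, the squared norm of the conditional mean of $v$ lies in $[\cE(s_2),\cE(s_1)]$. The function $\cW$ is also nonincreasing, because convolution contracts $W_2$.

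\begin{lemm}\label{lem:flow}
Let $\lambda,\rho$ be the conditional laws of $X,X'$ given a $\sigma$-field $\cH$, and let $a\in L^2$ be $\cH$-measurable. Then
\[
\|W_2(\lambda^{2s}+a,\rho^{2s})\|\le\big\|\E[v\mid\cH,\ X+\sqrt s\,\xi,\ v+\sqrt s\,\xi']-a\big\| .
\]
In particular, $\cW(2s)\le\cE(s)$.
\end{lemm}

\begin{proof}
For $\tau\in[0,1]$ let $Z_\tau=X+a+\tau(v-a)+\sqrt{2s}\,\xi_0$. Given $\cH$, the laws of $Z_\tau$ join $\lambda^{2s}+a$ to $\rho^{2s}$. They solve the continuity equation with velocity $\E[v-a\mid\cH,Z_\tau]$. By the Benamou--Brenier inequality~\cite[Ch.~8]{ags}, the square of the left side is at most $\int_0^1\|\E[v-a\mid\cH,Z_\tau]\|^2d\tau$.

For fixed $\tau$, the integrand is unchanged if we realize $Z_\tau$ as
\[
(X+\sqrt s\,\xi)+\tau(v+\sqrt s\,\xi')+(1-\tau)a+\sqrt{s(1-\tau^2)}\,\xi'' .
\]
Jensen's inequality now gives the bound. For the last statement, take $\cH$ trivial and $a=0$.
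\end{proof}

We will compare posteriors under two observation models for the same variable $Z$. Let $O$ be the actual observation and $O^\circ$ a reference observation, and let $\Pi_o=\Law(Z\mid O^\circ=o)$. Expanding the relative entropy of the joint laws in both orders gives
\begin{equation}\label{mismatch}
\E\,\KL\big(\Law(Z|O)\,\|\,\Pi_O\big)=\E\,\KL\big(\Law(O|Z)\,\|\,\Law(O^\circ|Z)\big)-\KL\big(\Law(O)\,\|\,\Law(O^\circ)\big).
\end{equation}
By convexity, the first term on the right can only increase if $O$ is conditioned on further variables.

Finally, define
\[
\Phi(t)=2t\,\KL(\mu^t\|\nu^t),\qquad \Psi(t)=\E_{Y\sim\mu^t}|\m(\mu_{t,Y})-\m(\nu_{t,Y})|^2 .
\]
Joint convexity of relative entropy gives $0\le\Phi\le\cW(0)$. The relative de Bruijn identity~\cite{verdu} states that $\frac d{dt}\KL(\mu^t\|\nu^t)=-\frac12\E_{\mu^t}|\nabla\log(\mu^t/\nu^t)|^2$. With \eqref{tweedie}, it gives
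\begin{equation}\label{debruijn}
t\Phi'(t)=\Phi(t)-\Psi(t).
\end{equation}

\begin{lemm}[Alignment]\label{lem:align}
Let $\mu,\nu$ be log-concave with $\cW(0)\le1$. Let $0<t<q$, $Y=X+\sqrt t\,\xi$ and $Y'=Y+v$. Put $\delta^2=\cW(0)-\cW(2q)+2t/q$. Then
\begin{align}
\|W_2(\mu_Y+v,\nu_{Y'})\|&\le6\delta,\label{al1}\\
\|\Wc(\nu_Y,\nu_{Y'})\|^2&\le\Phi(t)-\Psi(t)+C\delta.\label{al2}
\end{align}
\end{lemm}

\begin{proof}
Note that $\delta\le2$. Define $h$ by $1/t=1/q+1/h$, and let
\[
O_1=X+\sqrt q\,\xi_1,\qquad O_2=v+\sqrt q\,\xi_2,\qquad O_3=X+\sqrt h\,\xi_3 .
\]
We may take $Y=t(O_1/q+O_3/h)$. Let $\lambda,\rho$ be the conditional laws of $X,X'$ given $(O_1,O_2,O_3)$. Put
\[
a=\E[v\mid O_1,O_2],\qquad e=(t/h)\,a,\qquad \tilde Y=Y+e .
\]
By Lemma~\ref{lem:flow}, $\|v-a\|^2=\cW(0)-\cE(q)\le\cW(0)-\cW(2q)$. Also $\|a-e\|\le t/q\le\delta$, so $\|Y'-\tilde Y\|\le2\delta$.

Apply \eqref{mismatch} to $Z=X'$, with actual observation $(O_1,O_2,O_3+a)$ and reference $(X'+\sqrt q\,\xi_1,\sqrt q\,\xi_2,X'+\sqrt h\,\xi_3)$. The actual observation generates the same $\sigma$-field as $(O_1,O_2,O_3)$, and the reference posterior at it is $\nu_{\tilde Y}$. Given $(X,X')$, the three successive Gaussian means differ from the reference ones by $-v$, $v$ and $a-v$. Hence
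\begin{equation}\label{klsmall}
2t\,\E\,\KL(\rho\|\nu_{\tilde Y})\le2t\Big(\frac{\|v\|^2}q+\frac{\|v-a\|^2}{2h}\Big)\le\delta^2 .
\end{equation}
For $Z=X$ and the observation $(O_1,O_2,O_3)$, only the second mean differs, so $2t\,\E\,\KL(\lambda\|\mu_Y)\le t/q\le\delta^2$. The conditional law of $(X,X')$ shows that $\|W_2(\lambda+a,\rho)\|\le\|v-a\|\le\delta$. By \eqref{tal},
\begin{equation}\label{threedelta}
\|W_2(\mu_Y+a,\nu_{\tilde Y})\|\le3\delta .
\end{equation}
Replacing $a$ by $v$ costs $\delta$. Replacing $\tilde Y$ by $Y'$ costs $2\delta$, by \eqref{nonexp}. This proves \eqref{al1}.

For \eqref{al2}, subtract the squared difference of means from \eqref{shift}:
\begin{equation}\label{shape}
\Wc(\nu_Y,\nu_{\tilde Y})^2\le|e|^2-2t\,\KL(\nu_{\tilde Y}\|\nu_Y)-|b|^2,\qquad b=\m(\nu_Y)+e-\m(\nu_{\tilde Y}).
\end{equation}
We estimate the three terms. First, $\|e\|^2\le\cW(0)$.

Second, $X$ is a function of $X'$ by Brenier's theorem. Apply \eqref{mismatch} to $Z=X'$, with actual observation $Y$ and reference $X'+\sqrt t\,\xi$. The first term on its right side equals $\cW(0)/(2t)$. Since $\rho$ conditions on more than $Y$, convexity gives
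\[
2t\,\E\,\KL(\rho\|\nu_Y)\ge2t\,\E\,\KL\big(\Law(X'|Y)\,\|\,\nu_Y\big)=\cW(0)-\Phi(t).
\]
By \eqref{klsmall} and \eqref{tal}, $\|\m(\rho)-\m(\nu_{\tilde Y})\|\le\delta$. The identity \eqref{three} and \eqref{klsmall} then give
\[
2t\,\E\,\KL(\nu_{\tilde Y}\|\nu_Y)\ge\cW(0)-\Phi(t)-\delta^2-2\delta .
\]

Third, \eqref{threedelta} gives $\|\m(\nu_{\tilde Y})-e-\m(\mu_Y)\|\le4\delta$, so $\Psi(t)^{1/2}\le\|b\|+4\delta$. By \eqref{nonexp}, $\|b\|\le2$. Thus $\|b\|^2\ge\Psi(t)-C\delta$.

Taking expectations in \eqref{shape} yields \eqref{al2} with $\tilde Y$ in place of $Y'$. By \eqref{nonexp}, that norm is at most $1$ and changes by at most $2\delta$ when $\tilde Y$ is replaced by $Y'$.
\end{proof}

\subsection{The Defect at a Fixed Noise Level}

The theorem is trivial if $\mu=\nu$. Otherwise, dilate so that $\cW(0)=1$; this only translates the interval of $\log t$. Fix $t$ and put
\[
G=\ell+1,\qquad r=t/G,\qquad q=Gt,\qquad\theta=1-1/G,\qquad s=r/\theta\in[r,2r],
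\]
\[
\eta^2=\big[\cW(r)-\cW(3q)\big]+\big[\cE(r/3)-\cE(q)\big]+2/G .
\]
Then $s/t\le\eta^2\le3$. Below, $\mu_y^s$ means $(\mu_{t,y})^s$.

\paragraph{The smoothed posteriors agree.}
Apply Lemma~\ref{lem:align} to the pair $(\mu^r,\nu^r)$, with noise level $t-r=\theta t$ and the same $q$. Its $\delta$ is at most $\eta$. It provides a coupling $(Y,Y')$ of $\mu^t$ and $\nu^t$ with $\|Y'-Y\|^2=\cW(r)$. By \eqref{bridge}, the mean and the centered part of \eqref{al1} give
\begin{equation}\label{AB}
\|\m(\nu_{Y'})-\m(\mu_Y)-(Y'-Y)\|\le C\eta,\qquad \|\Wc(\mu_Y^s,\nu_{Y'}^s)\|\le C\eta .
\end{equation}
For this pair, the functions in \eqref{al2} take the values $\theta\Phi(t)$ and $\theta^2\Psi(t)$. Divide by $\theta^2$, and use $\Phi\le1$, $1/\theta-1\le2/G$ and \eqref{debruijn}. For an absolute constant $C_0$, we get
\begin{equation}\label{Cc}
\|\Wc(\nu_Y^s,\nu_{Y'}^s)\|^2\le t\Phi'(t)+C_0\eta .
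\end{equation}
Define $\sigma^2=t\Phi'(t)+(C_0+1)\eta$. Then $\eta\le\sigma^2\le C$, and so $\eta\le C\sigma$. Combining \eqref{AB} and \eqref{Cc},
\begin{equation}\label{gap}
\E_{Y\sim\mu^t}\,\Wc(\mu_Y^s,\nu_Y^s)^2\le C\sigma^2 .
\end{equation}

\paragraph{The two parts do not exceed the distance.}
Return to the optimal coupling $(X,X')$ of $\mu$ and $\nu$. Let $Y=X+\sqrt t\,\xi$, and let $\cH$ be generated by $Y$ and $v+\sqrt q\,\xi'$. Let $\lambda,\rho$ be the conditional laws of $X,X'$ given $\cH$, and let $a=\E[v\mid\cH]$. Since $\|a\|^2\ge\cE(q)\ge\cW(2q)\ge\cW(t)-\eta^2$,
\begin{equation}\label{condvar}
\|\Wc(\lambda,\rho)\|^2\le\|v-a\|^2\le1-\cW(t)+\eta^2 .
\end{equation}
As in the proof of Lemma~\ref{lem:align}, \eqref{mismatch} and \eqref{tal} give
\begin{equation}\label{crude}
\|W_2(\lambda,\mu_Y)\|^2\le t/q\le\eta^2,\qquad \E\,\KL(\rho\|\nu_Y)\le\tfrac1{2t}+\tfrac1{2q}\le\tfrac1t .
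\end{equation}
Apply Lemma~\ref{lem:flow} with observations of variance $s/2$. Together with $\cH$ they have precision at most $3/r$. By orthogonality of conditional means,
\[
\|\Wc(\lambda^s,\rho^s)\|^2\le\cE(r/3)-\|a\|^2\le\eta^2 .
\]
With \eqref{crude} and \eqref{gap}, the triangle inequality gives $\|\Wc(\rho^s,\nu_Y^s)\|\le C\sigma$. Lemma~\ref{lem:deconv}, applied to the log-concave measure $\nu_Y$, removes the smoothing:
\[
\|\Wc(\rho,\nu_Y)\|\le C\sigma+2\sqrt{s/t}\le C\sigma .
\]
Passing from $\mu_Y$ to $\nu_Y$ through $\lambda$ and $\rho$, and using \eqref{condvar}, we obtain
\begin{equation}\label{lower}
\cR(t)\le1-\cW(t)+C\sigma .
\end{equation}
In particular, $\cR(t)\le C$.

\paragraph{The distance does not exceed the two parts.}
Take the coupling $(Y,Y')$ of \eqref{AB}. Lemma~\ref{lem:deconv}, \eqref{nonexp} and \eqref{Cc} give
\[
\|\Wc(\nu_Y,\nu_{Y'})\|\le\sigma+2\sqrt{s/t}\,\|Y'-Y\|\le C\sigma .
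\]
Mixing optimal couplings of $\mu_Y$ and $\nu_{Y'}$ produces a coupling of $\mu$ and $\nu$. Therefore
\begin{align*}
1&\le\|\m(\mu_Y)-\m(\nu_{Y'})\|^2+\|\Wc(\mu_Y,\nu_{Y'})\|^2\\
&\le\big(\cW(r)^{1/2}+C\eta\big)^2+\big(\cR(t)^{1/2}+C\sigma\big)^2\le\cW(t)+\cR(t)+C\sigma .
\end{align*}
With \eqref{lower}, this shows that $|1-\cW(t)-\cR(t)|\le C\sigma$.

\subsection{Averaging over the Noise Level}

If $f:(0,\infty)\to[0,1]$ is nonincreasing and $c_1,c_2\ge1$, then
\[
\int_0^\infty\big[f(t/c_1)-f(c_2t)\big]\frac{dt}t\le\log(c_1c_2).
\]
Applying this to $\cW$ and $\cE$ gives $\E_t\eta^2\le C\log(\ell+1)/\ell$. Since $0\le\Phi\le1$, we also have $\E_t[t\Phi'(t)]\le1/\ell$. Two applications of Jensen's inequality give
\[
\E_t\sigma\le C\big(\log(\ell+1)/\ell\big)^{1/4}\le C\ell^{-1/5}.\qquad\square
\]

\section{Proof of Theorem~\ref{theo:leaf}}\label{app:leaf}

In this appendix, $\poly$ denotes a quantity bounded by $(dK)^C$. It suffices to prove the theorem with $C\epsilon$ and $\poly\cdot\delta$ in place of $\epsilon$ and $\delta$. Since $\Wc(\mu,\nu)^2\le2d$, we clip the output to $[0,2d]$. Events of probability $O(\delta)$ can then be ignored.

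Convolve both measures with $\mathcal N(0,\delta^2I)$, and dilate by $(1+\delta^2)^{-1/2}$ to restore curvature in $[1,K]$. This changes $\Wc^2$ by at most $\poly\cdot\delta$. The potentials $U,V$ are now smooth. By \eqref{tweedie}, one oracle call gives an unbiased estimate of $\nabla U(x)$ or $\nabla V(x)$ with variance at most $2d/\delta^2$, uniformly in $x$.

Next, translate each measure by its sample mean. With probability $1-\delta$, both means are then within $\delta$ of the origin. It remains to estimate $\omega=W_2(\mu,\nu)$ within $\epsilon\omega+C\delta$ in $L^2$. From now on, expectations and norms of functions are taken under $\mu$.

\subsection{A Well-Conditioned Objective}

We use the following known facts. The Brenier map $T(x)=x+\nabla u^*(x)$ is smooth. Caffarelli's theorem~\cite{caff,cp}, applied to $T$ and $T^{-1}$, gives
\begin{equation}\label{caff}
K^{-1/2}I\preceq A:=\nabla T\preceq K^{1/2}I .
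\end{equation}
Kolesnikov's identity~\cite[Eq.~(10) and the proof of Thm.~3.1]{kol} gives
\begin{equation}\label{kol}
\textstyle\sum_i\E|A^{-1/2}(\partial_iA)A^{-1/2}|^2\le\E|\nabla U|^2\le Kd .
\end{equation}
The operator $\cA$ is essentially self-adjoint on $C_c^\infty$ and has spectral gap at least $1$. On its domain it satisfies Bochner's identity~\cite{bgl}:
\begin{equation}\label{bochner}
\E[\cA u\,\cA w]=\E\big[\langle\nabla^2u,\nabla^2w\rangle+\nabla u^\top\nabla^2U\,\nabla w\big].
\end{equation}

Let $L^2_0$ be the mean-zero subspace of $L^2(\mu)$. For $g\in L^2_0$ and $u=\cA^{-1}g$, put $\cD g=(\nabla u,\nabla^2u)$. By \eqref{bochner}, $\|\cD\|\le1$. Let $\psi$ be the $C^2$ function that equals $-\log$ on $[K^{-1/2},K^{1/2}]$ and is quadratic on either side. Then $1/K\le\psi''\le K$. Define
\[
J(g)=\E\big[V(x+\nabla u)+\tr\psi(I+\nabla^2u)\big].
\]
On symmetric matrices, $\tr\psi$ is $1/K$-strongly convex and $K$-smooth in the Frobenius norm. Also $K^{-1}\nabla^2U(x)\preceq\nabla^2V(y)\preceq K\nabla^2U(x)$ for all $x,y$. By \eqref{bochner}, $J$ is $1/K$-strongly convex and $K$-smooth on $L_0^2$. Its gradient is $\cD^*N(\cD g)$, where $N$ is the pointwise $K$-Lipschitz map
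\[
N(p,M)(x)=\Big(\nabla V(x+p(x)),\ \psi'\big(I+\tfrac12(M(x)+M(x)^\top)\big)\Big).
\]
For $w\in C_c^\infty$, integration by parts of the field $\nabla w\circ T^{-1}$ under $\nu$ gives
\begin{equation}\label{EL}
\E\big[\nabla V(T)\cdot\nabla w-\langle A^{-1},\nabla^2w\rangle\big]=0 .
\end{equation}
By \eqref{caff}, this says that $\nabla J(g^*)=0$ for $g^*=\cA u^*$. Hence $g\mapsto g-\nabla J(g)/K$ is a $(1-K^{-2})$-contraction with fixed point $g^*$. Differentiating $g^*=d-\tr A+\nabla U\cdot(T-x)$ and using \eqref{kol} gives $\|g^*\|\le\|\nabla g^*\|\le\poly$.

\subsection{The Starting Point}

\begin{lemm}\label{lem:cubic}
$\E|A+A^{-1}-2I|^2\le\frac32K^{3/2}\omega^2$.
\end{lemm}

\begin{proof}
Let $Lf=\tr(A^{-1}\nabla^2f)-\nabla V(T)\cdot\nabla f$. Integration by parts under $\nu$ gives $\E[\chi Lf]=-\E[\nabla\chi^\top A^{-1}\nabla f]=\E[fL\chi]$ for $\chi\in C_c^\infty$. Differentiating $U=V(T)-\log\det A+\text{const}$ twice gives, entrywise,
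\[
LA=A\,\nabla^2V(T)\,A-\nabla^2U+\Gamma,\qquad\Gamma_{jk}=\tr(A^{-1}\partial_jA\,A^{-1}\partial_kA).
\]
Since $\Gamma$ is a Gram matrix, $LA\succeq-KI$.

Let $H=A-I$, let $H_+$ be its positive part, and put $\phi=\frac14\tr H_+^4$. At a given point, choose coordinates in which $H$ is diagonal with entries $h_j$. The formula for derivatives of matrix functions gives
\[
L\phi=\langle H_+^3,LA\rangle+\sum_{i,j,k}A_{ii}^{-1}\,[3z_+^2]_{jk}\,(\partial_iH_{jk})^2,\qquad
|\nabla H_+^2|^2=\sum_{i,j,k}[2z_+]_{jk}^2\,(\partial_iH_{jk})^2 .
\]
Here $[f]_{jk}$ is the average of $f(z)$ between $h_j$ and $h_k$. Jensen's inequality gives $[3z_+^2]_{jk}\ge\frac34[2z_+]_{jk}^2$. Thus
\[
L\phi\ge-K\tr H_+^3+\tfrac34K^{-1/2}|\nabla H_+^2|^2 .
\]
Integrate against cutoffs $\chi_n(x)=\chi(x/n)$ that increase to $1$. Since $\phi$ is bounded and $\nabla V(T)$ grows linearly, $\E[\phi L\chi_n]\to0$. With $S=\E\tr H_+^3$, we obtain $\|\nabla H_+^2\|^2\le\frac43K^{3/2}S$.

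For a vector field $f\in H^1(\mu)$, the divergence $\nabla^*f=\nabla U\cdot f-\operatorname{div}f$ satisfies
\[
\|\nabla^*f\|^2=\E\big[\tr(\nabla f\,\nabla f)+f^\top\nabla^2Uf\big]\le\|\nabla f\|^2+K\|f\|^2 .
\]
Apply this to the rows of $H_+^2$, and note that $\|H_+^2\|^2\le K^{1/2}S$. Then
\[
S=\E\langle\nabla^2u^*,H_+^2\rangle=\E[\nabla u^*\cdot\nabla^*H_+^2]\le\omega\,(3K^{3/2}S)^{1/2},
\]
so $S\le3K^{3/2}\omega^2$. Exchanging $\mu$ and $\nu$ gives the same bound for $\E\tr(A^{-1}-I)_+^3$. Finally, $(z+1/z-2)^2\le\frac14(z-1)^3$ for $z\ge1$, and the left side is invariant under $z\mapsto1/z$. Summing over the eigenvalues of $A$ completes the proof.
\end{proof}

\begin{lemm}\label{lem:start}
The function $g_0=U-V-\E[U-V]$ satisfies $\|g_0-g^*\|\le3K\omega$.
\end{lemm}

\begin{proof}
For $w\in C_c^\infty$, we have $\E[g_0\cA w]=\E[\Delta w-\nabla V\cdot\nabla w]$. Combining this with \eqref{bochner} and \eqref{EL},
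\[
\E[(g^*-g_0)\cA w]=\E\Big[\langle A+A^{-1}-2I,\nabla^2w\rangle+\big(\nabla^2U\,\nabla u^*+\nabla V-\nabla V(T)\big)\cdot\nabla w\Big].
\]
The vector in parentheses is $\nabla u^*$ multiplied by a difference of two matrices between $I$ and $KI$, so its norm is at most $K|\nabla u^*|$. By Lemma~\ref{lem:cubic} and \eqref{bochner}, the right side is at most $3K\omega\|\cA w\|$. The functions $\cA w$ are dense in $L_0^2$.
\end{proof}

\subsection{Derivatives from Langevin Transitions}

Let $P_s=e^{-s\cA}$ be the semigroup of \eqref{langevin}. For $h\le1/(2K)$, let $c$ be the projection onto the centered ball of radius $h^{1/4}$, and define
\[
\nabla_hu(x)=\tfrac1{2h}\E_x\big[(u(X_h)-u(x))\,c(X_h-x)\big].
\]
Then $\|\nabla_h\|\le h^{-3/4}$. Since \eqref{langevin} is reversible and $c$ is odd, the adjoint is
\[
\nabla_h^*f(x)=-\tfrac1{2h}\E_x\big[(f(X_h)+f(x))\cdot c(X_h-x)\big].
\]

\begin{lemm}\label{lem:diff}
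For $u$ in the domain of $\cA$, $\ \|\nabla_hu-\nabla u\|\le\poly\cdot h^{1/4}\|\cA u\|$.
\end{lemm}

\begin{proof}
By density we may take $u\in C_c^\infty$. In stationarity, $\|f(X_s)-f(X_0)\|^2\le2s\|\nabla f\|^2$. It\^o's formula and isometry therefore give
\[
u(X_h)-u(X_0)=\sqrt2\,\nabla u(X_0)\cdot B_h+\zeta,\qquad\|\zeta\|\le h\|\cA u\|+\sqrt2\,h\|\nabla^2u\|\le3h\|\cA u\| .
\]
The term $\zeta$ contributes at most $\frac32h^{1/4}\|\cA u\|$.

In the main term, replacing $c(X_h-x)$ by $\sqrt2B_h$ yields exactly $\nabla u(x)$. We bound the error of this replacement. Since $Kh\le\frac12$, the diffusion started at $x$ satisfies $\sup_{s\le h}\|\nabla U(X_s)\|\le2|\nabla U(x)|+\poly$. Also, $c$ is $1$-Lipschitz and $|c(z)-z|\le h^{-1/4}|z|^2$. Hence
\[
\big(\E_x|c(X_h-x)-\sqrt2B_h|^2\big)^{1/2}\le\poly\cdot h^{3/4}(1+|\nabla U(x)|).
\]
By Cauchy--Schwarz, the error is at most $\poly\cdot h^{1/4}(1+|\nabla U|)|\nabla u|$ pointwise. The identity $\E[|\nabla U|^2f^2]=\E[f^2\Delta U+2f\nabla U\cdot\nabla f]$ implies $\E[|\nabla U|^2f^2]\le2Kd\|f\|^2+4\|\nabla f\|^2$. Apply this to $f=\partial_iu$ and use \eqref{bochner}.
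\end{proof}

For $\tau\in(0,1)$ let $Q=P_\tau-P_{1/\tau}$. This is a self-adjoint contraction of $L^2(\mu)$ with range in $L_0^2$. By the spectral theorem,
\begin{equation}\label{Qerr}
\|g^*-Qg^*\|\le\sqrt\tau\,\|\nabla g^*\|+e^{-1/\tau}\|g^*\|\le\poly\cdot\sqrt\tau .
\end{equation}
Let $\mathcal B=\cD Q$. Then $\mathcal Bf=(\nabla u,\nabla^2u)$ for $u=\int_\tau^{1/\tau}P_sf\,ds$. We approximate it by
\[
\hat{\mathcal B}f=(\nabla_{h^4}u,\ \nabla_h\nabla_{h^4}u).
\]
We have $\|\cA u\|\le\|f\|$ and $\cA\partial_iu=\partial_iQf-\nabla\partial_iU\cdot\nabla u$. So $\partial_iu$ is in the domain of $\cA$, with $\|\cA\partial_iu\|\le(\tau^{-1/2}+K)\|f\|$. Write
\[
\nabla_h\nabla_{h^4}u-\nabla^2u=\nabla_h(\nabla_{h^4}u-\nabla u)+(\nabla_h-\nabla)\nabla u .
\]
Lemma~\ref{lem:diff} then gives, in operator norm,
\begin{equation}\label{Berr}
\|\hat{\mathcal B}-\mathcal B\|=\|\hat{\mathcal B}^*-\mathcal B^*\|\le\poly\cdot\tau^{-1/2}h^{1/4}.
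\end{equation}

\subsection{The Nested Estimator}

Suppose first that \eqref{langevin} can be simulated exactly. Each of $Q^2$, $\hat{\mathcal B}$ and $\hat{\mathcal B}^*$ has the form $f\mapsto\E_x[\Omega f(Z)]$. Here $Z$ is obtained by running \eqref{langevin} from $x$ for an independent random time at most $3/\tau$. The weight $\Omega$ is computed from the path and is bounded by $\Lambda=(d/(\tau h))^C$. To obtain this form, choose one term at random in each sum or integral that defines the operator. In particular, $Z\sim\mu$ if $x\sim\mu$.

Let $\hat f$ be a randomized routine with pointwise mean $f$, and let $\|\hat f\|$ include its internal randomness. The average of $n$ independent copies of $\Omega\hat f(Z)$ is within $\Lambda\|\hat f\|/\sqrt n$ of the operator applied to $f$.

Consider the smoothed gradient step
\[
\mathcal Tf=Q\big(Qf-\nabla J(Qf)/K\big)=Q^2f-K^{-1}\mathcal B^*N(\mathcal Bf).
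\]
It satisfies $\|\mathcal Tf-g^*\|\le(1-K^{-2})\|f-g^*\|+2\|g^*-Qg^*\|$. Given a routine $\hat f_k$, define $\hat f_{k+1}$ by the last expression for $\mathcal T$, with three replacements:
\begin{itemize}
\item $\mathcal B$ is replaced by $\hat{\mathcal B}$;
\item each operator is replaced by an average of $n$ independent samples;
\item $\nabla V$ is replaced by an average of $n$ oracle estimates.
\end{itemize}
Let $\delta_1=\delta/(2K^2)$. Choose in turn $1/\tau$, $1/h$ and $n$ to be large enough powers of $dK/\delta$, with absolute exponents. We have $\|N(0)\|\le\poly$, and $N$ is $K$-Lipschitz. By \eqref{Qerr} and \eqref{Berr}, the errors $e_k=\|\hat f_k-g^*\|$ then satisfy
\[
e_{k+1}\le(1-K^{-2})e_k+\delta_1(1+e_k)\le\big(1-\tfrac1{2K^2}\big)e_k+\delta_1 .
\]

For $\hat f_0(x)$, average $n$ copies of $\langle(\nabla U-\nabla V)(Z+z(x-Z)),\,x-Z\rangle$, where $Z\sim\mu$, $z$ is uniform on $[0,1]$, and the gradients are estimated. This has mean $g_0(x)$ and polynomially bounded variance. Lemma~\ref{lem:start} gives $e_0\le3K\omega+\delta_1$. After $k=\lceil2K^2\log(3K/\epsilon)\rceil$ steps, $e_k\le\epsilon\omega+2\delta$.

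A final sample average for the first component of $\hat{\mathcal B}\hat f_k$ gives a routine $\hat v$ with $\|\hat v-\nabla u^*\|\le\epsilon\omega+C\delta$. Output $\hat w=\frac1n\sum_i|\hat v(Z_i)|^2$ for independent $Z_i\sim\mu$. Since $\|\nabla u^*\|=\omega$ and $\E|\nabla u^*|^4\le\poly$, the triangle inequality gives $\|\hat w^{1/2}-\omega\|\le\epsilon\omega+C\delta$. Each step multiplies the cost by $O(n^2)$ and adds a polynomial. The total is $M=(dK/\delta)^{Ck}$.

It remains to discretize. There are at most $M$ runs of \eqref{langevin}, each started from a point with law $\mu$. Replace each by the Euler--Maruyama scheme with step at most $\gamma$ and gradient estimates of mean squared error at most $\gamma$. By Girsanov's theorem and stationarity, the expected relative entropy of an exact run with respect to its replacement is at most $\poly\cdot\gamma/\tau$. Couple the runs one after another. By Pinsker's inequality, the two algorithms disagree with probability at most $\poly\cdot M\sqrt{\gamma/\tau}$. This is at most $\delta$ for $\gamma=M^{-C}$, and the cost becomes $M^C$. \hfill$\square$

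\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

\subsection{Regularization}

Dilate so that $R=1$. Let $X\sim\mu$ and $z=\E e^{-|X|^2/(2t_0)}$, and write $\mu=z\mu_{t_0,0}+(1-z)\mu'$. Then $1-z\le1/(2t_0)$ and $\int|x|^2d\mu_{t_0,0}\le1$. Also
\[
(1-z)\int|x|^2d\mu'\le\frac{\E|X|^4}{2t_0}\le\frac C{t_0},
\]
by the equivalence of moments for log-concave measures. Leaving the common mass in place gives $W_2(\mu,\mu_{t_0,0})^2\le C/t_0$. Convolution with $\mathcal N(0,s_0I)$ moves a measure by at most $\sqrt{s_0d}$.

Take $t_0=C/\delta^2$ and $s_0=\delta^2/(Cd)$. The measures $\lambda=(\mu_{t_0,0})^{s_0}$ and $\lambda'=(\nu_{t_0,0})^{s_0}$ satisfy $|W_2(\lambda,\lambda')-W_2(\mu,\nu)|\le\delta/4$. By \eqref{curv}, they have curvature in $[1/(t_0+s_0),1/s_0]$, with condition number $\kappa_0\le Cd/\delta^4$.

\subsection{Invoking Theorems~\ref{theo:chain} and~\ref{theo:leaf}}

Run $\mathrm{Split}$ with $K=e^L$, where $L=C_1\epsilon^{-5}$ and $C_1$ is a large absolute constant. At the leaves, use relative error $b_0=\epsilon/4$ and additive error $\delta'$. In Step~2, make the mean squared error at most $\delta'$.

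By \eqref{curv}, the two children of a call have curvature in $[1/(t+1/\alpha),1/t]$ and $[1/t,\beta+1/t]$. Their condition numbers are at most $1+\kappa^{2/3}\le\kappa^{3/4}$. The depth of the recursion is therefore $O(\log\log\kappa_0)$. Each of $\beta$ and $1/\alpha$ at most doubles from one level to the next.

Let $F$ be the value of $\Wc^2$ for the pair of a call. We claim that if $\log\kappa\le(4/3)^kL$, then
\begin{equation}\label{bias}
|\E\,\mathrm{Split}-F|\le b_kF+4^k\delta',
\end{equation}
where $1+b_{k+1}=(1+b_k)(1+c_k)$ and $c_k=C((4/3)^kL)^{-1/5}$. Since $\sum_kc_k\le CL^{-1/5}$, a large $C_1$ makes $b_k\le\epsilon$ for all $k$.

The case $k=0$ is Theorem~\ref{theo:leaf}. For the inductive step we may assume $(4/3)^kL<\log\kappa\le(4/3)^{k+1}L$. Let $F_1,F_2$ be the values of $\Wc^2$ for the two children. Condition on the translation in Step~2, and let $a$ be the remaining difference of means. For the translated pair,
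\[
\cW(0)=F+|a|^2,\qquad\cW(t)=F_1+|a|^2,\qquad\cR(t)=\E_YF_2 .
\]
Theorem~\ref{theo:chain} with $\ell=\frac13\log\kappa$ gives $|\E[F_1+F_2]-F|\le c_k(F+\delta')$. Both children satisfy the inductive hypothesis. Hence
\[
|\E\,\mathrm{Split}-F|\le b_k\,\E[F_1+F_2]+2\cdot4^k\delta'+c_k(F+\delta')\le b_{k+1}F+4^{k+1}\delta',
\]
which proves \eqref{bias}.

Choose $\delta'=(2d/\delta)^{-C}$ so that the additive term at the root is at most $\delta^2/12$. Each leaf returns at most $2d/\alpha$, so the output of $\mathrm{Split}$ is bounded by $(2d/\delta)^C$. Average $(2d/\delta)^C$ independent runs, and add a sample estimate of $|\m(\lambda)-\m(\lambda')|^2$. Call the result $\widehat W^2$. By Chebyshev's inequality, with probability at least $3/4$,
\[
\big|\widehat W^2-W_2(\lambda,\lambda')^2\big|\le\epsilon\,W_2(\lambda,\lambda')^2+\delta^2/4 .
\]
Taking square roots gives $|\widehat W-W_2(\lambda,\lambda')|\le\epsilon W_2(\lambda,\lambda')+\delta/2$, and the stated error follows. Every measure in the recursion inherits an oracle. Theorem~\ref{theo:leaf} thus bounds the total cost by $(2d/\delta)^{\exp(C\epsilon^{-5})}$. \hfill$\square$

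\medskip
For the implementations in Section~\ref{sec:ex}, note that all noise levels used lie between an inverse polynomial and a polynomial. Calls to the original oracles include the factor $e^{-|x|^2/(2t_0)}$, so they have $t\le t_0$. The translations, observations, Langevin paths and values of the routines all have polynomially bounded second moments, outside the failure events of Appendix~\ref{app:leaf}. Those events can be made negligible by decreasing the additive error at the leaves polynomially. Markov's inequality and a union bound then control every argument $y$ with probability $0.99$.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\chi:\R\to[0,1]$ be smooth and even, equal to $0$ on $|z|\le1/(8d)$ and to $1$ on $|z|\ge1/(4d)$, with $|\chi'|\le Cd$ and $|\chi''|\le Cd^2$. Assign signs $\sigma$ to the orthants so that opposite orthants have opposite signs. Put
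\[
g(x)=\sigma(x)\prod_i\chi(x_i),\qquad\nu=(1+\eta g)\gamma .
\]
The function $g$ is smooth and odd, with $|\nabla g|\le Cd^{3/2}$, $|\nabla^2g|\le Cd^3$ and $\int g^2d\gamma\ge\frac12$. For $\eta=d^{-3}/C$, the probability measure $\nu$ has curvature in $[\frac12,2]$. Testing against $g$ gives
\[
W_2(\gamma,\nu)\ge W_1(\gamma,\nu)\ge\frac{\eta}{Cd^{3/2}}\ge\frac{d^{-9/2}}C .
\]
Now choose the signs independently and uniformly for the $2^{d-1}$ pairs of opposite orthants. The averaged law of $n$ samples has density $1$ with respect to $\gamma^{\otimes n}$ wherever the samples lie in distinct pairs. Its total variation distance from $\gamma^{\otimes n}$ is thus at most $n^22^{-d}\le1/16$. A test with success probability $2/3$ requires distance at least $1/3$. \hfill$\square$

\begin{thebibliography}{99}\small
\bibitem[26]{weed} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 2019.
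\end{thebibliography}

\end{document}
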